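# A short proof of the residual estimate for Krylov methods applied to regularized quadratic subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gould and Simoncini bounded the gradient residuals of the exact Krylov-space minimizers of Euclidean trust-region and regularization subproblems. Their proof relies on a decay theorem for inverses of band matrices, which in turn rests on polynomial approximation. We prove their bound, with the same hypotheses, rate and constant, from a single identity for a diagonally scaled tridiagonal matrix. No polynomials and no earlier decay results are needed.

## 1 Introduction

This paper concerns subspace methods for the trust-region subproblem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\; q(x):=g^Tx+\tfrac12x^THx\;\;\text{ subject to }\;\;\|x\|\le\delta \tag{1.1}$$

and the regularization subproblem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\;\; q(x)+\tfrac1p\sigma\|x\|^p. \tag{1.2}$$

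Throughout, $g\ne0$, the matrix $H$ is symmetric and may be indefinite, $\delta>0$, $\sigma>0$, $p>2$, the norm is Euclidean, and arithmetic is exact.

The methods of [4, 11] compute a global minimizer $x_k$ of (1.1) or (1.2) over the Krylov space $\mathcal K_k:=\mathrm{span}\{g,Hg,\dots,H^{k-1}g\}$. Progress is measured by the residual

$$r_k:=g+(H+\mu_kI)x_k. \tag{1.3}$$

For (1.1), $\mu_k\geq 0$ is the Lagrange multiplier of the restricted problem, and for (1.2), $\mu_k=\sigma\|x_k\|^{p-2}$.

The main theorem of Gould and Simoncini [12, Thm.3.4] bounds $\|r_k\|$ at the familiar conjugate-gradient rate. They express the residual through a corner entry of the inverse of a tridiagonal matrix, and estimate that entry by the theorem of Demko, Moss and Smith [6]. Related convergence estimates are given in [3, 8, 16]. The shortest earlier route that we know to the bound of [12] replaces the appeal to [6] by a direct use of Chebyshev polynomials.

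Our proof uses linear algebra alone. We rescale the tridiagonal matrix so that its quadratic form is nonnegative, and observe that the form of the inverse is then nonnegative too. Evaluating the latter on two coordinates gives the bound. Exponential rescaling is an idea of Combes and Thomas [5]; our contribution is a way of using it that loses neither the rate nor the constant.

In §2 we set out the standard facts about $x_k$ on which every proof starts. The bound is proved in §3, where we also compare the argument with earlier ones. An example in §4 shows that our key inequality can hold with equality, and we conclude in §5.

## 2 Solutions from the Krylov space

Let $m:=\dim\mathcal K_n$. The spaces stop growing at $\mathcal K_m$, so we take $1\le k\le m$. The Lanczos process [10, Ch.9] provides an orthonormal basis $V_k=(v_1,\dots,v_k)$ of $\mathcal K_k$ for which

$$g=\|g\|V_ke_1\;\;\text{ and }\;\; HV_k=V_kT_k+\gamma_kv_{k+1}e_k^T. \tag{2.1}$$

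Here $T_k=V_k^THV_k$ is tridiagonal, with off-diagonal entries $\gamma_1,\dots,\gamma_{k-1}>0$. If $k<m$, then $\gamma_k>0$ is the $(k,k+1)$ entry of $T_{k+1}$ and $v_{k+1}$ is the next basis vector. We set $\gamma_m=0$ and $v_{m+1}=0$.

Write $x_k=V_ky_k$ and $A_k:=T_k+\mu_kI$. For both subproblems, the first-order optimality condition on $\mathcal K_k$ is

$$A_ky_k=-\|g\|e_1. \tag{2.2}$$

The next fact is well known [4, 11, 18], and we include its usual proof for completeness.

**Lemma 2.1.** The matrix $A_k$ is positive definite.

**Proof.** If $\|w\|=\|y_k\|$, then $V_kw$ and $x_k$ have the same norm. The optimality of $x_k$ and (2.2) therefore give

$$0\le q(V_kw)-q(x_k)=\tfrac12(w-y_k)^TA_k(w-y_k).$$

Take $w=y_k-2(u^Ty_k)u$ with $\|u\|=1$. This shows that $u^TA_ku\ge0$ whenever $u^Ty_k\neq0$. Since $y_k\ne0$, the same holds for all $u$ by continuity.

If $A_kz=0$, then $\|g\|z_1=-z^TA_ky_k=0$. As $\gamma_1,\dots,\gamma_{k-1}>0$, the first $k-1$ rows of $A_kz=0$ then give $z_2=\dots=z_k=0$ in turn. Thus $A_k$ is nonsingular. □

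Let $\theta_{1,k}$ and $\theta_{k,k}$ be the smallest and largest eigenvalues of $T_k$, and define

$$\kappa_k:=\frac{\theta_{k,k}+\mu_k}{\theta_{1,k}+\mu_k}\;\;\text{ and }\;\; t_k:=\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}, \tag{2.3}$$

so that $\kappa_k$ is the condition number of $A_k$. When $k=1$ we read $t_1^0$ as $1$.

Substituting (2.1) and (2.2) in (1.3) leaves $r_k=\gamma_k(e_k^Ty_k)v_{k+1}$. Hence, as in [12],

$$\|r_k\|=\gamma_k|e_k^Ty_k|=\gamma_k\|g\|\,\big|(A_k^{-1})_{k1}\big|. \tag{2.4}$$

## 3 Error bounds

### 3.1 A bound on the corner of the inverse

The following lemma takes the place of the theorem of Demko, Moss and Smith.

**Lemma 3.1.** Let $A=(a_{ij})\in\mathbb R^{k\times k}$ be symmetric, positive definite and tridiagonal, with condition number $\kappa>1$. Let $A^{-1}=(b_{ij})$ and $t=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then

$$|b_{k1}|\le\frac{2\sqrt{b_{11}b_{kk}}}{t^{k-1}+t^{1-k}}. \tag{3.1}$$

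**Proof.** For $s\neq0$, let $A(s):=DAD^{-1}$, where $D=\mathrm{diag}(s,s^2,\dots,s^k)$. The entries of $A(s)$ are $s^{i-j}a_{ij}$, and those of its inverse are $s^{i-j}b_{ij}$. Since $t+t^{-1}=2(\kappa+1)/(\kappa-1)$, we have

$$A(t)+A(t)^T=\frac{2}{\kappa-1}\big(\kappa A-A(-1)\big). \tag{3.2}$$

Indeed, both sides have entries $2a_{ii}$ on the diagonal, $(t+t^{-1})a_{ij}$ when $|i-j|=1$, and zero elsewhere.

The matrix $A(-1)$ is symmetric and has the same eigenvalues as $A$, so

$$z^TA(-1)z\le\lambda_{\max}(A)\|z\|^2\le\kappa\,z^TAz$$

for all $z$. Hence $z^TA(t)z\ge0$ by (3.2). Choosing $z=A(t)^{-1}w$ shows that $w^TA(t)^{-1}w\ge0$ for all $w$. For $w=\xi e_1+e_k$, this reads

$$b_{11}\xi^2+(t^{k-1}+t^{1-k})\,b_{k1}\,\xi+b_{kk}\ge0\;\;\text{ for all }\xi\in\mathbb R.$$

The discriminant of this quadratic cannot be positive, which is (3.1). □

### 3.2 Bounds on the residuals

The theorem of Gould and Simoncini follows at once.

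**Theorem 3.2.** [12, Thm.3.4]. Let $1\le k\le m$, and let $x_k$ be a global minimizer of either (1.1) or (1.2) over $\mathcal K_k$. Then the residual (1.3) satisfies

$$\|r_k\|\le\|g\|\left(\frac{2\gamma_k\kappa_k}{\theta_{k,k}+\mu_k}\right)\left(\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}\right)^{k-1}, \tag{3.3}$$

where $\gamma_k$ and $\kappa_k$ are given by (2.1) and (2.3).

**Proof.** Every diagonal entry of $A_k^{-1}$ is at most

$$\frac1{\lambda_{\min}(A_k)}=\frac{\kappa_k}{\theta_{k,k}+\mu_k}.$$

If $k=1$, this and (2.4) give (3.3). If $k\ge2$, then $\gamma_1>0$, so $A_k$ is not a multiple of the identity and $\kappa_k>1$. Lemma 3.1 now gives $|(A_k^{-1})_{k1}|\le2t_k^{k-1}/\lambda_{\min}(A_k)$, and (3.3) again follows from (2.4). □

This completes the proof of the main result. The same lemma also yields a bound in terms of the length of the step.

**Corollary 3.3.** Under the assumptions of Theorem 3.2,

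$$\|r_k\|\le2\gamma_k\|x_k\|\,t_k^{k-1}. \tag{3.4}$$

**Proof.** The case $k=1$ is clear from (2.4), so let $k\ge2$. Cholesky factorization, started from the last row, gives $A_k=RR^T$ with $R$ nonsingular and upper bidiagonal. The matrix $R^TR$ is tridiagonal and has the same eigenvalues as $A_k$. Its inverse has entries $u_i^Tu_j$, where $u_i:=R^{-T}e_i$.

As $R$ is upper triangular, $u_k$ is a nonzero multiple of $e_k$, and $y_k=-\|g\|R^{-T}R^{-1}e_1$ is a nonzero multiple of $u_1$. Applying Lemma 3.1 to $R^TR$, we obtain

$$\frac{|e_k^Ty_k|}{\|y_k\|}=\frac{|u_k^Tu_1|}{\|u_k\|\|u_1\|}\le2t_k^{k-1}.$$

Now use (2.4) and $\|y_k\|=\|x_k\|$. □

Note that $\gamma_k=v_{k+1}^THv_k\le\|H\|$. Moreover, $\|x_k\|\le\delta$ for (1.1), while $\|x_k\|=(\mu_k/\sigma)^{1/(p-2)}$ for (1.2). Thus (3.4) gives Corollaries 3.5 and 3.7 of [12] without their leading factor $\kappa_k$.

### 3.3 Comments

We first compare Lemma 3.1 with the shortest polynomial proof, which specializes the idea of [6] to the corner entry. If $\psi$ is a polynomial of degree $k-1$ with $\psi(0)=1$, then $A^{-1}-\psi(A)A^{-1}$ is a polynomial in $A$ of degree $k-2$, and its $(k,1)$ entry vanishes. Hence

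$$|b_{k1}|\le\|\psi(A)\|\,\|A^{-1}e_1\|.$$

The difficulty then lies in finding a $\psi$ that is small on the whole spectral interval. One constructs the Chebyshev polynomial, bounds it on $[-1,1]$, derives its closed form outside that interval, shifts and normalizes it, and transfers the scalar bound to $\psi(A)$; see [13, Ch.3].

The proof of Lemma 3.1 needs none of these steps, nor the band structure of the powers of $A$. It consists of the identity (3.2), the Rayleigh-quotient bounds and one discriminant. Both (3.1) and (3.4) can also be obtained from Chebyshev polynomials, so it is the proof, and not these inequalities, that we offer as new. Analyses of conjugate gradients that avoid polynomials appear in [7, 17], but they track a potential or a duality gap along the iteration, and we know of no derivation of (3.3) from them.

The closest earlier arguments are those of Combes–Thomas type [5]. Barbaroux, Combes and Hislop [1] improved these by treating the symmetric and skew parts of the scaled operator separately, and Janas, Naboko and Stolz [15, §3] did so for tridiagonal operators. Positivity of the symmetric part of a diagonally scaled matrix is also the criterion used in [2] for finite-element projections. The sign change $A\mapsto A(-1)$ is a classical device for two-cyclic matrices [9], and for $k=2$, (3.1) is an instance of Wielandt's inequality [14, §7.4].

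Our argument departs from that of [15] in two respects. First, (3.2) compares the symmetric part of $A(t)$ with $A$ and $A(-1)$ exactly, whereas [15] estimates a perturbation in norm. Second, we never bound $\|A(t)^{-1}\|$. To do so through the symmetric part requires that part to be definite, which in general means giving up some of the rate. We use only the sign of the quadratic form, and this survives inversion even when the symmetric part is singular.

We do not claim to recover the whole theorem of [6], which covers wider bands and has a constant that may be smaller than $2/\lambda_{\min}(A)$. Neither refinement enters (3.3).

## 4 An example

Nothing is lost in Lemma 3.1, as the classical Chebyshev example shows. Given $k\ge2$ and $\kappa>1$, define $t$ as in the lemma and let $c=(\kappa+1)/(\kappa-1)=\frac12(t+t^{-1})$. Define $P\in\mathbb R^{k\times k}$ by

$$(Pf)_1=f_2,\qquad (Pf)_i=\tfrac12(f_{i-1}+f_{i+1})\;\text{ for }1<i<k,\qquad (Pf)_k=f_{k-1}.$$

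Let $E=\mathrm{diag}(2^{-1/2},1,\dots,1,2^{-1/2})$. Then $A=E(cI-P)E^{-1}$ is symmetric and tridiagonal.

We have $\|P\|_\infty=1$, and the constant and alternating vectors are eigenvectors of $P$ with eigenvalues $1$ and $-1$. Thus $A$ is positive definite, with condition number $(c+1)/(c-1)=\kappa$.

For $f_i=t^{k-i}+t^{i-k}$, all entries of $(cI-P)f$ after the first vanish. Hence $Ef$ is a multiple of $A^{-1}e_1$, and

$$\frac{b_{k1}}{b_{11}}=\frac{f_k}{f_1}=\frac2{t^{k-1}+t^{1-k}}.$$

Reversing the order of the indices leaves $A$ unchanged, so $b_{kk}=b_{11}$ and equality holds in (3.1).

## 5 Conclusions

The residual bound of Gould and Simoncini, for both subproblems and with its original constant, follows from the identity (3.2) and the fact that an invertible matrix with a nonnegative quadratic form has an inverse with the same property. The rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ enters simply as the scaling for which that identity holds. Like the original, the bound sees only the ends of the spectrum of $T_k+\mu_kI$, and so does not describe superlinear convergence.
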